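\documentclass[a4paper,11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round,authoryear]{natbib}

\numberwithin{equation}{section}
\newtheorem{ass}{Assumption}[section]
\newtheorem{thm}[ass]{Theorem}
\newtheorem{pro}[ass]{Proposition}
\newtheorem{lma}[ass]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}[ass]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Op}{\mathcal{O}_p}
\newcommand{\Err}{\mathcal{E}_T}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\bfeta}{\boldsymbol{\eta}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Unmixing complex-valued stationary processes\\ with tied or undefined autocorrelations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We consider the unmixing estimator that diagonalizes the sample covariance matrix and one sample autocovariance matrix, applied to mixtures of independent complex-valued Gaussian subordinated processes. Its limit theory assumes distinct autocorrelations and finite fourth moments. We ask what happens when both assumptions are dropped. For short-range dependent sources with finite variances and nonzero autocorrelations, the estimator is consistent if and only if the sources that have a finite fourth moment have distinct autocorrelations. Thus, it separates independent copies of one such process precisely when the fourth moment is infinite. Separation persists when the variance, or even the mean, does not exist. For tail index $\alpha\le 2$ and lag correlation $\rho$ of the driving Gaussian process, the threshold is $\alpha+\rho=1$ under a non-degeneracy condition, for both short- and long-range dependence. We determine the exact polynomial rate of convergence, which can be faster than $\sqrt{T}$. We also derive non-Gaussian limiting distributions, including one for stereographically projected color data.
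\end{abstract}

\section{Introduction}

Second-order blind source separation recovers latent processes from their linear mixtures by using differences in their autocorrelations. The simplest procedure of this kind is AMUSE, \citet{tong}, which uses the covariance matrix and the autocovariance matrix at a single lag $\tau$. It is usually regarded as unsuitable in two situations. If two sources have the same autocorrelation, the population eigenvalue problem does not identify them. If the sources have infinite variance, there is no population problem at all. Heavy tails are common in finance and signal processing. In the complex-valued setting they also arise from geometry, since the stereographic image of the uniform distribution on a sphere has infinite variance.

The asymptotic distribution of the estimator was derived for real-valued linear processes by \citet{miettinen}. \citet{lvi} treated complex-valued Gaussian subordinated processes under short- and long-range dependence, and applied the procedure to stereographically projected color images. The distributional results in both papers require distinct autocorrelations and finite fourth moments. Work on heavy-tailed sources has concentrated on other estimators, see \citet{chenbickel} and \citet{agnr} for independent component analysis and \citet{robust} for time series.

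In this paper, we ask what the unmodified estimator does for Gaussian subordinated sources when both requirements fail. The question is suggested by the non-central limit theorem of \citet{lvi}, in which the limit is a diagonal matrix. If the sampling error is nearly diagonal in the coordinates of the sources, then the error itself may reveal these coordinates. We show that heavy tails have this effect. An infinite fourth moment breaks every tie at a nonzero autocorrelation, with no further condition on the marginal distribution. For independent copies of a short-range dependent source with regularly varying tail of index $\alpha$, and under a non-degeneracy condition, separation succeeds for
\[
1-\rho<\alpha<4
\]
and fails outside the closure of this interval. Here $\rho$ is the lag $\tau$ correlation of the driving Gaussian process. The exponent of the convergence rate has two local maxima, $1/2$ at $\alpha=2$ and $\rho$ at $\alpha=1$. In particular, Cauchy sources with $\rho>1/2$ are separated faster than $\sqrt{T}$.

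The closest earlier results that we know concern sample covariance matrices. Under infinite fourth moments their diagonal can dominate, so that their eigenvectors approach the coordinate axes, see \citet{abp}, \citet{heiny} and \citet{janssen}. In unmixing, whitening removes the sample variances, and everything depends on the spacings between the sample autocorrelations. For linear processes, these fluctuate at the usual order even without fourth moments, see \citet{andersonwalker}, and the effect is absent. It appears under Gaussian subordination because consecutive extremes are asymptotically independent, with the coefficient of tail dependence $(1+\rho)/2$ of \citet{ledford}. Stable limits for sums of such processes go back to \citet{davis}, see also \citet{sly}. Our main tool is an anti-concentration lemma that requires no moments and allows long-range dependence.

Section \ref{sec:sub} introduces the sources and the anti-concentration lemma. Section \ref{sec:model} defines the estimator and its error without reference to moments. The main results are in Section \ref{sec:asymp}, and Section \ref{sec:image} treats sources on the color sphere. The proofs are collected in Appendix \ref{app}.

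\section{Subordinated processes in the complex plane}
\label{sec:sub}

The dimension $d\ge2$ and the lag $\tau\ge1$ are fixed, and the sample size $T$ tends to infinity. We write $z^*$ for the complex conjugate, $\mathbf{B}^\HH$ for the conjugate transpose and $\|\mathbf{B}\|$ for the operator norm. The notation $X_T\preceq a_T$ means that $X_T=\Op(T^\eps a_T)$ for every $\eps>0$, and $X_T\succeq a_T$ means that $1/|X_T|\preceq1/a_T$. When both hold, we write $X_T\approx a_T$. An event holds with high probability if its probability tends to one.

The following assumption is in force throughout.

\begin{ass}
\label{ass:main}
The sources are $z_t^{(j)}=f_j(\bfeta_t^{(j)})$, $t\in\mathbb{Z}$, $j\in\{1,\ldots,d\}$, where $f_j:\mathbb{R}^\ell\to\mathbb{C}$ is measurable and not almost everywhere constant. Integrable sources are centered. The processes $\bfeta^{(j)}$ are independent, centered, stationary and Gaussian. Their covariances $\mathbf{R}_j(t)=\E[\bfeta_0^{(j)}(\bfeta_t^{(j)})^\top]$ satisfy $\mathbf{R}_j(0)=\mathbf{I}_\ell$, and there are $C,D,\sigma>0$ such that
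\[
\|\mathbf{R}_j(t)\|\le C|t|^{-D}\quad\text{and}\quad
\Var\Big[\sum_s\mathbf{a}_s^\top\bfeta_s^{(j)}\Big]\ge2\sigma^2\sum_s|\mathbf{a}_s|^2
\]
for all $t\ne0$ and all finitely supported sequences $(\mathbf{a}_s)$ in $\mathbb{R}^\ell$.
\end{ass}

The case $D>1$ is short-range dependent, and a Hurst index $H\in(1/2,1)$ corresponds to $D=2-2H$. The second inequality says that the spectral density is bounded away from zero. It holds, for example, for invertible ARMA processes and for fractional Gaussian noise with $H\ge1/2$.

We omit the index $j$ when only one source is involved. The lower bound allows the standard representation
\[
\bfeta_t=\boldsymbol{\zeta}_t+\sigma\mathbf{n}_t,
\]
where $\boldsymbol{\zeta}$ is stationary Gaussian and $\mathbf{n}$ is an independent standard Gaussian white noise. With an independent copy $\mathbf{n}'$ of the noise, let $\bfeta_t'=\boldsymbol{\zeta}_t+\sigma\mathbf{n}_t'$ and $z_t'=f(\bfeta_t')$. For $c\in\mathbb{R}$, define
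\begin{align*}
Q(c)&=\sum_{t=1}^{T-\tau}\re[z_tz_{t+\tau}^*]-c\sum_{t=1}^T|z_t|^2,\\
\Delta(c)&=\re[(z_0-z_0')(z_{-\tau}+z_\tau)^*]-c\,(|z_0|^2-|z_0'|^2).
\end{align*}
Thus, $\Delta(c)$ is distributed as the change in $Q(c)$ when the noise is resampled at one interior time point. The next lemma shows that such local changes prevent the whole sum from being small.

\begin{lma}
\label{lma:anti}
Let $(S_T,\Delta_T)$ be one of the following pairs.
\begin{itemize}
\item[(i)] $S_T=\sum_{t=1}^Tw_{T,t}z_t^*$ and $\Delta_T=z_0-z_0'$. The weights are deterministic, and the proportion of indices with $|w_{T,t}|\ge1$ is bounded away from zero.
\item[(ii)] $S_T=\sum_{t=1}^T|z_t|^2$ and $\Delta_T=|z_0|^2-|z_0'|^2$.
\item[(iii)] $S_T=Q(c_T)$ and $\Delta_T=\Delta(c_T)$, where $c_T$ is deterministic.
\end{itemize}
Then $\PP[|S_T|\le h_T]\to0$ for every sequence $h_T>0$ such that
\begin{equation}
\label{eq:disp}
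T\,\E\big[\min\{1,|\Delta_T|^2/h_T^2\}\big]\longrightarrow\infty.
\end{equation}
\end{lma}

Since the deterministic sequences are arbitrary, the conclusion is uniform over any sets of parameters on which the hypotheses hold uniformly. We may therefore apply the lemma conditionally, with parameters that are computed from another source.

\section{Mixing model without moment conditions}
\label{sec:model}

We observe $\mathbf{x}_t=\mathbf{A}\mathbf{z}_t+\boldsymbol{\mu}$, $t\in\{1,\ldots,T\}$, where $\mathbf{A}\in\mathbb{C}^{d\times d}$ is nonsingular and $\mathbf{z}_t$ is the vector of the sources. Let $\hat{\boldsymbol{\mu}}=(\hat\mu_1,\ldots,\hat\mu_d)^\top$ be the sample mean of the sources, and for $s\in\{0,\tau\}$ let
\[
\mathbf{K}_s=\frac12\sum_{t=1}^{T-s}\Big[(\mathbf{z}_t-\hat{\boldsymbol{\mu}})(\mathbf{z}_{t+s}-\hat{\boldsymbol{\mu}})^\HH+(\mathbf{z}_{t+s}-\hat{\boldsymbol{\mu}})(\mathbf{z}_t-\hat{\boldsymbol{\mu}})^\HH\Big],
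\]
with entries $K_{s,jk}$. The sample covariance matrix of the observations is $\hat{\mathbf{S}}_0=\mathbf{A}\mathbf{K}_0\mathbf{A}^\HH/(T-1)$, and their symmetrized sample autocovariance matrix is $\hat{\mathbf{S}}_\tau=\mathbf{A}\mathbf{K}_\tau\mathbf{A}^\HH/(T-\tau)$.

\begin{dfn}
An unmixing estimator is a matrix $\hat{\boldsymbol{\Gamma}}$ such that $\hat{\boldsymbol{\Gamma}}\hat{\mathbf{S}}_0\hat{\boldsymbol{\Gamma}}^\HH=\mathbf{I}_d$ and $\hat{\boldsymbol{\Gamma}}\hat{\mathbf{S}}_\tau\hat{\boldsymbol{\Gamma}}^\HH$ is diagonal. Let $\hat{\boldsymbol{\Sigma}}$ be the diagonal matrix of the sample standard deviations $(K_{0,jj}/(T-1))^{1/2}$. The separation error is
\[
\Err=\min_{\mathbf{J},\mathbf{P}}\big\|\mathbf{J}\mathbf{P}\hat{\boldsymbol{\Gamma}}\mathbf{A}\hat{\boldsymbol{\Sigma}}-\mathbf{I}_d\big\|,
\]
where $\mathbf{J}$ is diagonal and unitary and $\mathbf{P}$ is a permutation matrix. We write $\hat{\mathbf{G}}$ for a minimizing product $\mathbf{J}\mathbf{P}\hat{\boldsymbol{\Gamma}}\mathbf{A}\hat{\boldsymbol{\Sigma}}$. The estimator is consistent if $\Err\to0$ in probability.
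\end{dfn}

Apart from the order of the rows, this is the estimator of \citet[Definition 4.1]{lvi}. It exists whenever $\hat{\mathbf{S}}_0$ is nonsingular, which holds with high probability in all the results below. The matrix $\hat{\mathbf{G}}$ maps the standardized sources to the recovered series, so $\Err$ measures the relative error of the recovered signals. For sources with unit variances, consistency means that $\hat{\boldsymbol{\Gamma}}$ converges to $\mathbf{A}^{-1}$ up to the order and the phases of its rows.

Let $\mathbf{M}_s$ have the entries $M_{s,jk}=K_{s,jk}/(K_{0,jj}K_{0,kk})^{1/2}$. The sample autocorrelations $\hat\lambda_j=M_{\tau,jj}$ lie in $[-1,1]$. Define
\[
e_T=\max_{s,\,j\ne k}|M_{s,jk}|,\qquad g_T=\min_{j\ne k}|\hat\lambda_j-\hat\lambda_k|,\qquad F_{jk}=M_{\tau,jk}-\hat\lambda_jM_{0,jk}.
\]
The following deterministic lemma expands the estimator around these sample quantities. Part (iii) is a perturbation bound for scaled diagonally dominant matrices, in the manner of \citet{barlow}.

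\begin{lma}
\label{lma:pert}
There are constants $c_d,C_d>0$, depending only on $d$, such that the following statements hold whenever $e_T\le c_d$.
\begin{itemize}
\item[(i)] $\Err\le C_d\min\{1,e_T/g_T\}$.
\item[(ii)] If $\Err\le1/2$ and $j\ne k$, then $|(\hat\lambda_j-\hat\lambda_k)\hat G_{jk}-F_{jk}|\le C_de_T\Err$. Consequently, for all $j\neq k$,
\begin{equation}
\label{eq:lower}
\Err\ge\min\bigg\{\frac12,\ \frac{|F_{jk}|}{|\hat\lambda_j-\hat\lambda_k|+C_de_T}\bigg\}.
\end{equation}
\item[(iii)] Let $\eps,\delta>0$. If all $\hat\lambda_j$ are nonzero, $|M_{s,jk}|\le\eps|\hat\lambda_j\hat\lambda_k|^{1/2}$ and $|\hat\lambda_j-\hat\lambda_k|\ge\delta(|\hat\lambda_j|+|\hat\lambda_k|)$ for $s\in\{0,\tau\}$ and all $j\ne k$, then $\Err\le C_d\eps/\delta$.
\end{itemize}
\end{lma}

\section{Asymptotic properties of the estimator}
\label{sec:asymp}

\subsection{Tied autocorrelations under finite variances}

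Let $\gamma_j=\re\E[z_0^{(j)}(z_\tau^{(j)})^*]$ whenever the expectation exists. For a square integrable source, let $\lambda_j=\gamma_j/\E|z_0^{(j)}|^2$. The usual identifiability condition requires all the $\lambda_j$ to be distinct. Our first theorem shows that it is needed only among the sources with a finite fourth moment.

\begin{thm}
\label{thm:ties}
Let $D>1$, let the sources be square integrable, and suppose that at most one $\lambda_j$ is zero. The estimator is consistent if and only if there is no pair $j\ne k$ such that
\[
\lambda_j=\lambda_k,\qquad\E|z_0^{(j)}|^4<\infty\qquad\text{and}\qquad\E|z_0^{(k)}|^4<\infty.
\]
If such a pair exists, then $1/\Err=\Op(1)$. If none exists, consistency holds already for $D>1/2$.
\end{thm}

No regularity of the tails is assumed. Ties at zero have to be excluded: for two temporally independent square integrable sources, the proof gives $1/\Err=\Op(1)$ regardless of the fourth moments.

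\subsection{Consistency and rates under power tails}

Let $\rho_j=\|\mathbf{R}_j(\tau)\|<1$ be the largest canonical correlation between $\bfeta_0^{(j)}$ and $\bfeta_\tau^{(j)}$. The next assumption concerns a single source.

\begin{ass}
\label{ass:tail}
For some $\alpha_j>0$, we have $\PP[|z_0^{(j)}|>x]=x^{-\alpha_j+o(1)}$ as $x\to\infty$. In addition:
\begin{itemize}
\item[(a)] If $\alpha_j>1+\rho_j$, then $\gamma_j$, which exists by Lemma \ref{lma:gauss}, is nonzero.
\item[(b)] If $\alpha_j\le1+\rho_j$, there are unit vectors $\mathbf{v}_0,\mathbf{v}_\tau$ with $\mathbf{v}_0^\top\mathbf{R}_j(\tau)\mathbf{v}_\tau=\rho_j$ and the following property. As $s\to\infty$, uniformly over $|\mathbf{y}_0-s\mathbf{v}_0|\le1$ and $|\mathbf{y}_\tau-s\mathbf{v}_\tau|\le1$,
\[
\log|f_j(\mathbf{y}_0)|\sim\log|f_j(\mathbf{y}_\tau)|\sim s^2/(2\alpha_j),
\]
and the cosine of the angle between $f_j(\mathbf{y}_0)$ and $f_j(\mathbf{y}_\tau)$ stays bounded away from zero.
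\end{itemize}
\end{ass}

The usual Gaussian copula constructions satisfy this assumption. Let $\bfeta$ consist of two independent copies of a scalar process with lag $\tau$ correlation $\rho>0$. Let $\psi$ be odd and increasing with $\log\psi(s)\sim s^2/(2\alpha)$, and take
\[
f(\mathbf{y})=\psi(y_1)+i\psi(y_2)\qquad\text{or}\qquad f(\mathbf{y})=\psi(|\mathbf{y}|)\,(y_1+iy_2)/|\mathbf{y}|.
\]
These choices include Student and non-Gaussian symmetric stable marginals, and their rotation invariant versions. Part (b) holds with $\mathbf{v}_0=\mathbf{v}_\tau=(1,0)^\top$. For part (a), note that the joint Gaussian density is larger at $(\mathbf{y}_0,\mathbf{y}_\tau)$ than at $(\mathbf{y}_0,-\mathbf{y}_\tau)$ when $\mathbf{y}_0^\top\mathbf{y}_\tau>0$. This gives $\gamma>0$ for the second choice, and the same comparison in each coordinate gives it for the first.

We begin with consistency. The tail indices may differ, and the memory exponent $D>0$ is arbitrary.

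\begin{thm}
\label{thm:cons}
Suppose that the sources form two groups, either of which may be empty. The sources in the first group satisfy Assumption \ref{ass:tail} with $1-\rho_j<\alpha_j\le2$. The sources in the second group are square integrable, and their $\lambda_j$ are nonzero and distinct. Then $\Err=\Op(T^{-\delta})$ for some $\delta>0$.
\end{thm}

The sources in the first group are not required to differ from each other in any way. Under a common tail index, we can give the exact exponent and show that the threshold $1-\rho$ is sharp.

\begin{thm}
\label{thm:rate}
Let all sources satisfy Assumption \ref{ass:tail} with the same index $\alpha\in(0,4)$, and let $\rho$ be the second smallest of $\rho_1,\ldots,\rho_d$, counted with multiplicity. If $\alpha\le2$, assume $D\ge1-1/\alpha$. If $\alpha>2$, assume that $D\ge1$ and that at least two of the $\lambda_j$ coincide. Then
\[
-\frac{\log\Err}{\log T}\xrightarrow[T\to\infty]{\PP}\theta=
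\begin{cases}
2/\alpha-1/2,&2\le\alpha<4,\\
1-1/\alpha,&1+\rho\le\alpha\le2,\\
\rho/\alpha,&1\le\alpha\le1+\rho,\\
1-(1-\rho)/\alpha,&1-\rho\le\alpha\le1,\\
0,&\alpha\le1-\rho.
\end{cases}
\]
If $\alpha<1-\rho$ and the tails $\PP[|z_0^{(j)}|>x]$ are regularly varying, then $1/\Err=\Op(1)$, and the estimator is inconsistent.
\end{thm}

The condition on $D$ is void for $\alpha\le1$. In the setting of the theorem, the ratios of the sample standard deviations are $\approx1$. Hence, when $\theta>0$, the matrix $\hat{\boldsymbol{\Gamma}}$ also estimates $\mathbf{A}^{-1}$ with error $\preceq T^{-\theta}$, up to the order and the scaling of its rows. We do not decide consistency on the boundary $\alpha=1-\rho$, and we do not claim that the rates are optimal among all estimators.

The failure for small $\alpha$ is caused by the sample mean, whose outer product then dominates the sample autocovariances. It can be avoided by a different centering.

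\begin{pro}
\label{pro:median}
In Theorem \ref{thm:rate}, let $\alpha\le1$ and $\rho>0$. Replace the sample mean by any location estimator that is bounded in probability, such as the coordinatewise median of the real and imaginary parts of the observations. Then $\Err\preceq T^{-\rho/\alpha}$.
\end{pro}

\subsection{Limiting distribution for identically distributed sources}

For $2\le\alpha<4$, let $Z_1,\ldots,Z_d$ be independent copies of an $\alpha/2$-stable variable with L\'evy measure $(\alpha/2)x^{-1-\alpha/2}\,dx$ on $(0,\infty)$. Only their differences appear below, so their location is irrelevant.

\begin{thm}
\label{thm:limit}
Let $D>1$, and let the sources be independent copies of a process with unit variance and $\lambda\ne0$. Let $\PP[|z_0|>x]$ be regularly varying with index $-\alpha$, where $2<\alpha<4$, and let $T\,\PP[|z_0|^2>b_T]\to1$. Then, jointly for $j\ne k$,
\[
\frac{b_T}{\sqrt T}\,\hat G_{jk}\xrightarrow[T\to\infty]{\mathcal D}\frac{N_{jk}}{\lambda(Z_k-Z_j)}.
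\]
Here $(N_{jk})$ is the centered Gaussian limit of the off-diagonal entries of $T^{-1/2}(\mathbf{K}_\tau-\lambda\mathbf{K}_0)$. Its entries are almost surely nonzero, and it is independent of $(Z_j)$.
\end{thm}

In the classical expansion, the denominator is a difference of population eigenvalues. Here its place is taken by a difference of sampling errors of the variances.

\section{Image sources on the color sphere}
\label{sec:image}

In the example of \citet[Section 5]{lvi}, the color of a pixel is a point on the unit sphere, which is mapped to $\mathbb{C}$ by stereographic projection. We consider a continuous model of such data. Let the colors form a Gaussian subordinated process on the sphere. Suppose that their marginal density, with respect to the uniform probability measure, is continuous at the north pole and has the value $p_0>0$ there. The uniform measure is projected to the density $\pi^{-1}(1+|w|^2)^{-2}$. Hence, the centered projected source has a density $p$ with
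\begin{equation}
\label{eq:pole}
p(w)\sim\frac{p_0}{\pi|w|^4}\quad\text{as }|w|\to\infty,\qquad\text{and so}\qquad\PP[|z_0|^2>x]\sim\frac{p_0}{x}.
\end{equation}
The variance is infinite, although almost surely no pixel lies at the pole.

For example, let $\bfeta$ consist of three independent copies of a scalar process with positive lag $\tau$ correlation, and let the color be $\bfeta_t/|\bfeta_t|$. Then $f(\mathbf{y})=(y_1+iy_2)/(|\mathbf{y}|-y_3)$ and $p_0=1$. The comparison after Assumption \ref{ass:tail}, applied to the first two coordinates, gives $\gamma>0$.

\begin{thm}
\label{thm:sphere}
Let $D>1$, and let the sources be independent copies of a process that satisfies \eqref{eq:pole} and $\gamma\ne0$. Then, jointly for $j\ne k$,
\[
\frac{\sqrt T}{(\log T)^2}\,\hat G_{jk}\xrightarrow[T\to\infty]{\mathcal D}\frac{p_0\,N_{jk}}{2\gamma(Z_k-Z_j)}.
\]
Here the $Z_j$ correspond to $\alpha=2$. The variables $N_{jk}$, $j<k$, are circular complex Gaussian with unit variance, independent of each other and of $(Z_j)$, and $N_{kj}=N_{jk}^*$.
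\end{thm}

The difference $Z_k-Z_j$ is Cauchy distributed with scale $\pi$. Thus, color sources with exactly the same law are separated at the usual rate up to a squared logarithm, even though all the sample autocorrelations $\hat\lambda_j$ tend to zero.

\appendix
\section{Appendix}
\label{app}

The letters $c$ and $C$, when used as constants, may change from line to line. The sources are ergodic, since the covariances of the Gaussian processes tend to zero. Put $r_*=1-\sigma^2<1$. By Assumption \ref{ass:main}, the canonical correlations between $\bfeta_0$ and any of $\bfeta_0'$, $\bfeta_t$, $\bfeta_t'$, $t\ne0$, are at most $r_*$. If $X_t$ is a vector of finitely many of our Gaussian variables at fixed offsets from $t$, then the largest canonical correlation $r(t)$ between $X_0$ and $X_t$ is $\mathcal{O}(|t|^{-D})$. We start with two auxiliary lemmas, the first of which is standard.

\begin{lma}
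\label{lma:gauss}
Let $X$ and $X'$ be jointly Gaussian vectors with canonical correlations at most $r$, and let $Y=g(X)$ and $Y'=h(X')$. Then
\begin{align}
\E|YY'|&\le\|Y\|_{1+r}\|Y'\|_{1+r},\label{eq:hyper}\\
|\Cov[Y,Y']|&\le\frac{r}{q-1}\|Y\|_q\|Y'\|_q\qquad\text{for }1<q\le2\text{ and }r\le q-1.\label{eq:cov}
\end{align}
\end{lma}

\begin{proof}
We may take $X,X'$ standard, with cross-covariance matrix $\mathbf{R}$, and we may take $r>0$ and $g,h$ bounded. The conditional expectation operator $U_{\mathbf{R}}$ acts on the $n$th Hermite chaos as $\mathbf{R}^{\otimes n}$. With $a=q-1$, it factors as $U_{\sqrt a\mathbf{I}}U_{\mathbf{R}/a}U_{\sqrt a\mathbf{I}}$. By the hypercontractivity theorem of \citet{nelson}, the self-adjoint operator $U_{\sqrt a\mathbf{I}}$ is a contraction from $L^q$ to $L^2$. The middle factor has norm at most $1$ on $L^2$, and at most $r/a$ on centered functions. This gives \eqref{eq:cov}, and with $a=r$ it gives \eqref{eq:hyper}.
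\end{proof}

\begin{lma}
\label{lma:sums}
Let $Y_t=g(X_t)\in L^p$, with $X_t$ as above.
\begin{itemize}
\item[(i)] If $p\le1$, then $\sum_{t\le T}|Y_t|=\Op(T^{1/p})$.
\item[(ii)] If $1<p\le2$ and $\E Y_0=0$, then $\sum_{t\le T}Y_t\preceq T^{\max\{1/p,\,1-D/2\}}$.
\item[(iii)] If $1<p\le2$ and $Y_t=z_t^{(j)}(z_{t+s}^{(k)})^*$, where $j\ne k$ and both factors are in $L^p$, then $\sum_{t\le T}Y_t\preceq T^{\max\{1/p,\,1-D\}}$.
\end{itemize}
\end{lma}

\begin{proof}
Part (i) follows from $(\sum|Y_t|)^p\le\sum|Y_t|^p$. For the other parts, split $Y_t=Y_t^\le+Y_t^>$ according to whether $|Y_t|\le T^{1/p}$. For $1\le q<p$, we have $\|Y_0^>\|_q\le CT^{1/p-1/q}$. The case $q=1$ shows that the centered sum of the $Y_t^>$ is $\Op(T^{1/p})$.

Fix $q\in(1,p)$ and $t_0$ such that $r(t)\le q-1$ for $t>t_0$. Pairs at distance at most $t_0$ contribute at most $CT\,\E|Y_0^\le|^2\le CT^{2/p}$ to the variance of $\sum Y_t^\le$. For $t>t_0$, inequality \eqref{eq:cov} gives $|\Cov[Y_0^\le,Y_t^\le]|\le Ct^{-D}$, and (ii) follows.

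In part (iii), independence and \eqref{eq:cov} give $|\Cov[Y_0,Y_t]|\le Ct^{-2D}$ for $t>t_0$. By bilinearity and \eqref{eq:cov},
\[
|\Cov[Y_0^\le,Y_t^\le]|\le Ct^{-2D}+Ct^{-D}T^{1/p-1/q}\le C\big(t^{-2D}+T^{2/p-2/q}\big).
\]
The variance is thus at most $CT\sum_{t\le T}t^{-2D}+CT^{2/p+2-2/q}$, and $q$ can be taken arbitrarily close to one.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lma:anti}]
We use the inequality of \citet{esseen}: for independent $Y_t$ with independent copies $Y_t'$,
\[
\sup_a\PP\Big[\Big|\sum_tY_t-a\Big|\le h\Big]\le C\Big(\sum_t\E\min\{1,|Y_t-Y_t'|^2/h^2\}\Big)^{-1/2},
\]
with an absolute constant $C$. It extends from real to complex variables, because either the real or the imaginary parts yield at least half of the sum on the right.

Choose a set $I\subset\{\tau+1,\ldots,T-\tau\}$ of size $n\ge cT$ within one residue class modulo $\tau+1$. In case (i), choose it such that $|w_{T,t}|\ge1$ on $I$. Let $\mathcal F$ be generated by $\boldsymbol{\zeta}$ and the $\mathbf{n}_t$ with $t\notin I$. No two elements of $I$ differ by $\tau$. Hence, given $\mathcal F$, the variable $S_T$ is a constant plus a sum of independent terms indexed by $I$. Consequently,
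\[
\PP[|S_T|\le h_T\mid\mathcal F]\le C\Big(\sum_{t\in I}\phi_t\Big)^{-1/2},
\]
where $\phi_t$ is the time shift of
\[
\phi_0=\E\big[\min\{1,|\Delta_T|^2/h_T^2\}\,\big|\,\boldsymbol{\zeta}_0,\bfeta_{-\tau},\bfeta_\tau\big].
\]
It remains to show that $\sum_{t\in I}\phi_t\to\infty$ in probability.

Let $m=\E\phi_0$. By \eqref{eq:disp}, $nm\to\infty$, and eventually $m\ge1/T$. Since $0\le\phi_t\le1$, inequality \eqref{eq:hyper} gives
\[
\E[\phi_0\phi_t]\le m^{2/(1+r(t))}\le\min\{m,\ m^2T^{2r(t)}\}.
\]
Take $t_0$ with $r(t)\le1/8$ for $t>t_0$. As in the argument of \citet{berman} for Gaussian maxima, we split the lags, here at $t_0$ and $\sqrt T$. This gives
\[
\frac{\E(\sum_{t\in I}\phi_t)^2}{(nm)^2}\le\frac{2t_0+1}{nm}+\frac{2T^{3/4}}{n}+T^{CT^{-D/2}}\longrightarrow1.
\]
By Chebyshev's inequality, $\sum_{t\in I}\phi_t/(nm)\to1$ in probability.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lma:pert}]
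We have $\hat{\mathbf{G}}\mathbf{M}_0\hat{\mathbf{G}}^\HH=\mathbf{I}_d$ and $\hat{\mathbf{G}}\mathbf{M}_\tau\hat{\mathbf{G}}^\HH=\operatorname{diag}(\nu_1,\ldots,\nu_d)$. For small $c_d$, it follows that $\|\hat{\mathbf{G}}\|\le2$, $|\nu_j|\le C$ and $\|\hat{\mathbf{G}}\hat{\mathbf{G}}^\HH-\mathbf{I}_d\|\le Ce_T$. Moreover, $\hat{\mathbf{G}}\mathbf{M}_\tau=\operatorname{diag}(\nu_j)\hat{\mathbf{G}}\mathbf{M}_0$, that is,
\begin{equation}
\label{eq:row}
(\nu_j-\hat\lambda_k)\hat G_{jk}=\sum_{l\ne k}\hat G_{jl}(M_{\tau,lk}-\nu_jM_{0,lk}).
\end{equation}

(i) Since $\Err\le3$, we may assume that $e_T/g_T$ is small. For each $j$, all indices $k$ except at most one satisfy $|\nu_j-\hat\lambda_k|\ge g_T/2$, and then $|\hat G_{jk}|\le Ce_T/g_T$ by \eqref{eq:row}. The rows are orthonormal up to $Ce_T\le2Ce_T/g_T$. Hence, the remaining entries have moduli $1+\mathcal{O}(e_T/g_T)$ and lie in different columns. This proves (i).

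(ii) Equation \eqref{eq:row} with $k=j$ gives $|\nu_j-\hat\lambda_j|\le Ce_T\Err$. For $k\ne j$, its right side is therefore $F_{jk}+\mathcal{O}(e_T\Err)$, which gives the expansion. Since $|\hat G_{jk}|\le\Err$, inequality \eqref{eq:lower} follows.

(iii) Necessarily $\delta\le1$, and we may assume that $\eps/\delta$ is small. Fix a row $j$, put $n_k=(|\nu_j|+|\hat\lambda_k|)^{1/2}$, and let $m$ be an index that maximizes $n_m|\hat G_{jm}|$. For $l\ne k$,
\[
|M_{\tau,lk}-\nu_jM_{0,lk}|\le\eps\big(|\hat\lambda_l\hat\lambda_k|^{1/2}+|\nu_j|\big)\le\eps n_ln_k.
\]
Thus, \eqref{eq:row} gives $|\nu_j-\hat\lambda_k||\hat G_{jk}|\le d\eps n_kn_m|\hat G_{jm}|$ for every $k$. The case $k=m$ shows that $\nu_j=\hat\lambda_m(1+\mathcal{O}(\eps))$. For $k\ne m$, we then have $|\nu_j-\hat\lambda_k|\ge\delta n_k^2/2$ and $n_m\le2n_k$, so that $|\hat G_{jk}|\le C\eps/\delta$. We conclude as in (i).
\end{proof}

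We next isolate the effect of centering. Let $\mathbf{K}_s^\circ$ be defined as $\mathbf{K}_s$ with $\hat{\boldsymbol{\mu}}$ replaced by zero, and let $\omega_j=1+T|\hat\mu_j|^2$. Expanding the products gives
\begin{equation}
\label{eq:center}
K_{s,jk}-K_{s,jk}^\circ=-(T+s)\hat\mu_j\hat\mu_k^*+\Op(|\hat\mu_j|+|\hat\mu_k|)=\Op\big((\omega_j\omega_k)^{1/2}\big).
\end{equation}
Since $Q_j(c)=K_{\tau,jj}^\circ-cK_{0,jj}^\circ$, we obtain
\begin{equation}
\label{eq:gap}
K_{0,jj}(\hat\lambda_j-c)=Q_j(c)+\Op(\omega_j),\qquad\text{uniformly in }|c|\le1.
\end{equation}
We mostly use this with $c=\hat\lambda_k$, which is independent of source $j$.

Call a sequence $h_T$ \emph{admissible} for a source if it satisfies \eqref{eq:disp} with $\Delta_T=z_0-z_0'$. The pair $(\bfeta_0,\bfeta_0')$ has a positive density, so $\PP[z_0\ne z_0']>0$. Hence, every sequence $h_T=o(\sqrt T)$ is admissible.

\begin{lma}
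\label{lma:cross}
Let $j\ne k$. There are a constant $c>0$ and random variables $y_T=(1-\hat\lambda_j)\hat\mu_j+\Op((1+|\hat\mu_j|)/T)$ such that, for every sequence $h_T$ that is admissible for source $k$,
\[
|K_{\tau,jk}-\hat\lambda_jK_{0,jk}|>c\,(1+|y_T|)\,h_T\qquad\text{with high probability.}
\]
\end{lma}

\begin{proof}
Let $a_t=z_t^{(j)}-\hat\mu_j$ for $1\le t\le T$ and $a_t=0$ otherwise. Put $v_t=(a_{t-\tau}+a_{t+\tau})/2-\hat\lambda_ja_t$, and let $\bar v$ be the average of $v_1,\ldots,v_T$. Then
\[
K_{\tau,jk}-\hat\lambda_jK_{0,jk}=\sum_{t=1}^Tw_t(z_t^{(k)})^*,\qquad w_t=v_t-\bar v.
\]
Since $\sum a_t=0$, we have $\bar v=\Op((1+|\hat\mu_j|)/T)$. With $y_T=(1-\hat\lambda_j)\hat\mu_j+\bar v$,
\[
w_t=\tfrac12\big(z_{t-\tau}^{(j)}+z_{t+\tau}^{(j)}\big)-\hat\lambda_jz_t^{(j)}-y_T,\qquad\tau<t\le T-\tau.
\]
Choose $b\ne b'$ in the support of $z_0^{(j)}$ and put $\delta=|b-b'|/20$. Consider the times at which $(z_{t-\tau}^{(j)},z_t^{(j)},z_{t+\tau}^{(j)})$ is coordinatewise within $\delta$ of $(b,b,b)$, and the times at which it is within $\delta$ of $(b,b,b')$. The underlying Gaussian triple has a positive density, so both sets have positive limiting frequency by the ergodic theorem.

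On the two sets, $w_t$ lies within $2\delta$ of two points that are $10\delta$ apart. Thus $|w_t|\ge3\delta$ throughout one of the sets. On both sets we also have $|w_t|\ge|y_T|-C$. With high probability, therefore, $|w_t|\ge c(1+|y_T|)$ for a fixed positive proportion of the indices. The weights depend only on source $j$, and Lemma \ref{lma:anti}(i) applies conditionally.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ties}]
Let $D>1/2$. Inequality \eqref{eq:cov} with $q=2$ gives $\E\omega_j=o(\sqrt T)$. Together with independence, it also gives $\E|K_{s,jk}^\circ|^2=\mathcal{O}(T)$ for $j\ne k$. By \eqref{eq:center} and the ergodic theorem, $K_{0,jj}/T\to\E|z_0^{(j)}|^2$ and $\hat\lambda_j\to\lambda_j$ in probability, and $e_T=\Op(T^{-1/2})$.

Suppose that no pair as in the statement exists. By Lemma \ref{lma:pert}(i), it suffices to show that $\sqrt T|\hat\lambda_j-\hat\lambda_k|\to\infty$ in probability for all $j\ne k$. This is clear if $\lambda_j\ne\lambda_k$. Otherwise, $\lambda_j=\lambda_k=\lambda\ne0$, and we may assume that $z=z^{(j)}$ is not in $L^4$.

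We claim that $\Delta(\lambda)\notin L^2$. Since $|z_0|^2\le\big||z_0|^2-|z_0'|^2\big|+|z_0z_0'|$, we have
\[
|\lambda||z_0|^2\le|\Delta(\lambda)|+(|z_0|+|z_0'|)(|z_{-\tau}|+|z_\tau|)+|z_0z_0'|.
\]
If $z_0\in L^q$, then all products on the right are in $L^{q/(1+r_*)}$ by \eqref{eq:hyper}. If also $\Delta(\lambda)\in L^2$, it follows that $z_0\in L^{\min\{4,\,2q/(1+r_*)\}}$. Starting from $q=2$, finitely many repetitions give $z_0\in L^4$, a contradiction.

For every $M>0$ and every sequence $c_T\to\lambda$, Fatou's lemma now gives
\[
T\,\E\min\{1,\Delta(c_T)^2/(M^2T)\}=\E\min\{T,\Delta(c_T)^2/M^2\}\longrightarrow\infty.
\]
Choose $\delta_T\to0$ such that $|\hat\lambda_k-\lambda|\le\delta_T$ with high probability. Lemma \ref{lma:anti}(iii), applied conditionally on source $k$, shows that $|Q_j(\hat\lambda_k)|>M\sqrt T$ with high probability. By \eqref{eq:gap}, consistency follows.

Conversely, let $D>1$ and let $j,k$ be a pair as in the statement, with common autocorrelation $\lambda$. For both sources, $\re[z_0z_\tau^*]-\lambda|z_0|^2$ is centered and square integrable. By \eqref{eq:cov}, $Q_j(\lambda)$ and $Q_k(\lambda)$ are $\Op(\sqrt T)$, and so $\hat\lambda_j-\hat\lambda_k=\Op(T^{-1/2})$. Lemma \ref{lma:cross} applies to every $h_T=o(\sqrt T)$, which means that $1/|F_{jk}|=\Op(\sqrt T)$. Now \eqref{eq:lower} gives $1/\Err=\Op(1)$.
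\end{proof}

For a source that satisfies Assumption \ref{ass:tail}, define
\begin{gather*}
\xi=1/\alpha,\qquad u=\max\{\xi,1/2\},\qquad\beta=(1+\rho)\xi,\\
\kappa=\max\{\beta,\min\{1,2\xi\}\},\qquad\chi=\max\{u,2u-1,1-D\},
\end{gather*}
where all quantities carry the index of the source. Note that $\beta<2u$ and $\chi<2u$. The exponent $\kappa$ will govern the spacings, and $\chi$ the cross terms.

\begin{lma}
\label{lma:orders}
Let source $j$ satisfy Assumption \ref{ass:tail} and let $\eps>0$.
\begin{itemize}
\item[(i)] $\omega_j\preceq T^\chi$ and $K_{\tau,jj}^\circ\preceq T^{\max\{1,\beta\}}$. Both $K_{0,jj}^\circ$ and $K_{0,jj}$ are $\approx T^{2u}$.
\item[(ii)] The sequence $T^{u-\eps}$ is admissible.
\item[(iii)] $\sup_{|c|\le1}\PP[|Q_j(c)|\le T^{\kappa-\eps}]\to0$.
\end{itemize}
\end{lma}

\begin{proof}
The source has all moments of order less than $\alpha$. By \eqref{eq:hyper}, the product $z_0z_\tau$ has all moments of order less than $1/\beta$. The upper bounds in (i) thus follow from Lemma \ref{lma:sums}. Again by \eqref{eq:hyper}, as $x\to\infty$,
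\begin{equation}
\label{eq:single}
\begin{split}
\PP[|z_0|>2x,\ |z_0'|\le x]&\ge\PP[|z_0|>2x]-\PP[|z_0|>x]^{2/(1+r_*)}\\
&=(1-o(1))\,\PP[|z_0|>2x].
\end{split}
\end{equation}
On this event, $|z_0-z_0'|>x$ and $|z_0|^2-|z_0'|^2>x^2$. For $x=T^{\xi-\eps}$, with $\eps$ small, its probability is $T^{-1+\alpha\eps+o(1)}$. When $\alpha<2$, this proves (ii) and, by Lemma \ref{lma:anti}(ii), the lower bound for $K_{0,jj}^\circ$. When $\alpha\ge2$, part (ii) is already known, and the lower bound follows from the ergodic theorem. Since $\chi<2u$, the bounds carry over to $K_{0,jj}$.

For (iii), suppose first that $\alpha>1+\rho$. Then $\beta<\kappa=1-2u+2\xi\le1$. It suffices to prove the claim with $3\eps$ in place of $\eps$, where $3\eps<\kappa-\beta$. By the ergodic theorem, $K_{\tau,jj}^\circ/T\to\gamma\ne0$. Hence, with high probability, $|Q_j(c)|\ge|\gamma|T/2$ for all $|c|\le T^{1-2u-\eps}$. For larger $|c|$, inequality \eqref{eq:single} with $x=T^{\xi-\eps/2}$ shows that
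\[
\PP\big[|c|(|z_0|^2-|z_0'|^2)>T^{\kappa-2\eps}\big]\ge T^{-1+\alpha\eps/2+o(1)}.
\]
The other term of $\Delta(c)$ has all moments of order less than $1/\beta$, so its modulus exceeds $T^{\kappa-3\eps}$ with probability $o(1/T)$. Thus, \eqref{eq:disp} holds with $h_T=T^{\kappa-3\eps}$, uniformly in these $c$, and Lemma \ref{lma:anti}(iii) applies.

Suppose next that $\alpha\le1+\rho$, so that $\kappa=\beta$. Replacing $z_\tau$ by $z_\tau'$ in $\Delta(c)$ preserves its law, and the difference of the two variables is
\[
W=\re[(z_0-z_0')(z_\tau-z_\tau')^*].
\]
Hence, $\PP[|\Delta(c)|>x]\ge\PP[|W|>2x]/2$ for every $c$.

Let $X=(\bfeta_0,\bfeta_\tau)$, with covariance matrix $\mathbf{V}$, and let $X'=(\bfeta_0',\bfeta_\tau')$. The vector $\mathbf{v}=(\mathbf{v}_0,\mathbf{v}_\tau)$ of Assumption \ref{ass:tail}(b) satisfies $\mathbf{V}\mathbf{v}=(1+\rho)\mathbf{v}$ and $|\mathbf{v}|^2=2$. Gaussian regression gives $X'=\mathbf{B}X+Y$, where $\mathbf{B}=\mathbf{I}-\sigma^2\mathbf{V}^{-1}$ and $Y$ is centered Gaussian and independent of $X$. Here $\|\mathbf{B}\|\le1$ and $\mathbf{B}\mathbf{v}=b\mathbf{v}$ with $b=1-\sigma^2/(1+\rho)\in(0,1)$.

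The event $\{|X-s\mathbf{v}|\le1/2,\ |Y|\le1/2\}$ has probability $\exp(-s^2/(1+\rho)+\mathcal{O}(s))$, and on it $|X'-bs\mathbf{v}|\le1$. Assumption \ref{ass:tail}(b), applied at $s$ and at $bs$, shows that on this event $z_0'=o(|z_0|)$, $z_\tau'=o(|z_\tau|)$ and $|W|=\exp((1+o(1))s^2/\alpha)$. Therefore, $\PP[|W|>x]\ge x^{-1/\beta+o(1)}$. This gives \eqref{eq:disp} with $h_T=T^{\beta-\eps}$, uniformly in $c$, and completes the proof.
\end{proof}

For a source in the second group of Theorem \ref{thm:cons}, we set $u=1/2$, $\kappa=1$ and $\chi=\max\{1/2,1-D\}$. Lemma \ref{lma:sums} then gives $\omega_j\preceq T^{\chi_j}$ for these sources as well. For any two different sources of either kind, parts (i) and (iii) of that lemma give
\begin{equation}
\label{eq:crossup}
K_{s,jk}^\circ\preceq T^{\max\{u_j,\,u_k,\,1-D\}}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:cons}]
Every source has $\kappa_j\ge1$ and $\chi_j<\kappa_j$. Indeed, $\chi_j<1$ unless $\alpha_j\le1$, and in that case $\chi_j=2\xi_j-1<\beta_j$ is equivalent to $\alpha_j>1-\rho_j$. It follows that $K_{\tau,jj}\approx T^{\kappa_j}$. In the first group, this uses Lemma \ref{lma:orders} with $c=0$, and in the second group it uses the ergodic theorem.

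Since $2u_j-1<\kappa_j$ and $\kappa_k\ge1$, we have $u_j<(\kappa_j+\kappa_k)/2$. The numbers $u_k$, $1-D$ and $(\chi_j+\chi_k)/2$ are also smaller than $(\kappa_j+\kappa_k)/2$. By \eqref{eq:center} and \eqref{eq:crossup}, there is $\delta>0$ such that, with high probability,
\[
|M_{s,jk}|\le T^{-2\delta}|\hat\lambda_j\hat\lambda_k|^{1/2}\qquad\text{for }s\in\{0,\tau\}\text{ and }j\ne k.
\]
If $j$ belongs to the first group, then \eqref{eq:gap} and Lemma \ref{lma:orders} give $\hat\lambda_j-\hat\lambda_k\succeq T^{\kappa_j-2u_j}$, while $\hat\lambda_j\preceq T^{\kappa_j-2u_j}$. As $|\hat\lambda_k|\le|\hat\lambda_j|+|\hat\lambda_j-\hat\lambda_k|$, we obtain, with high probability,
\[
|\hat\lambda_j-\hat\lambda_k|\ge T^{-\delta}(|\hat\lambda_j|+|\hat\lambda_k|).
\]
For two sources in the second group, this holds because $\lambda_j\ne\lambda_k$. Lemma \ref{lma:pert}(iii) completes the proof.
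\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
The numbers $\xi$, $u$ and $\chi$ are common to all sources, and the conditions on $D$ give $\chi=\max\{u,2u-1\}$. Let $\kappa$ correspond to the value $\rho$ in the statement. Checking the five cases shows that $\theta=\max\{\kappa-\chi,0\}$. By \eqref{eq:center}, \eqref{eq:crossup} and Lemma \ref{lma:orders}(i),
\[
e_T\preceq T^{\chi-2u},
\]
and in particular $e_T\to0$ in probability.

\emph{Upper bound.} If $\kappa\le\chi$, we use $\Err=\Op(1)$. Let $\kappa>\chi$. Every pair of sources contains a source $j$ with $\rho_j\ge\rho$, and hence with $\kappa_j\ge\kappa$. By \eqref{eq:gap} and Lemma \ref{lma:orders}, $g_T\succeq T^{\kappa-2u}$. Lemma \ref{lma:pert}(i) gives $\Err\preceq T^{-\theta}$.

\emph{Lower bound.} We first find a pair $j\ne k$ with
\begin{equation}
\label{eq:gapup}
\hat\lambda_j-\hat\lambda_k\preceq T^{\max\{\kappa,\chi\}-2u}.
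\end{equation}
If $\alpha\le2$, take the two sources with the smallest values $\rho_j,\rho_k$. Then Lemma \ref{lma:orders}(i) and \eqref{eq:center} give this bound for $\hat\lambda_j$ and $\hat\lambda_k$ separately. If $\alpha>2$, take a pair with a common autocorrelation $\lambda$. The variable $\re[z_0z_\tau^*]-\lambda|z_0|^2$ is centered and has all moments of order less than $\alpha/2$. Since $D\ge1$, Lemma \ref{lma:sums}(ii) gives $Q_j(\lambda),Q_k(\lambda)\preceq T^{2\xi}=T^\kappa$, and \eqref{eq:gapup} follows from \eqref{eq:gap}.

Next, we show that $F_{jk}\succeq T^{\chi-2u}$. If $\alpha\ge1$, then $\chi=u$, and this follows from Lemmas \ref{lma:cross} and \ref{lma:orders}(ii). If $\alpha<1$, then $\hat\lambda_j\to0$ in probability, and Lemma \ref{lma:anti}(i) with unit weights gives $\hat\mu_j\succeq T^{\xi-1}$. Hence $y_T\succeq T^{\xi-1}$ in Lemma \ref{lma:cross}, which again gives the claim, now with $\chi=2\xi-1$. Inequality \eqref{eq:lower} yields $\Err\succeq T^{-\theta}$.

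\emph{Inconsistency.} Let $\alpha<1-\rho$, and let the tails be regularly varying. For each source $l$, choose $a_l=a_{l,T}=T^{\xi+o(1)}$ with $T\,\PP[|z_0^{(l)}|>a_l]\to1$. Truncation at a large multiple of $a_l$ and Karamata's theorem give $\sum_{t\le T}|z_t^{(l)}|=\Op(a_l)$, because $\alpha<1$. By \eqref{eq:single}, Lemma \ref{lma:anti}(i) applies with every $h_T=o(a_l)$, and Lemma \ref{lma:anti}(ii) applies with every $h_T=o(a_l^2)$. Thus, the variables $T|\hat\mu_l|/a_l$ and $K_{0,ll}/a_l^2$, as well as their reciprocals, are $\Op(1)$. The same is then true of $|w_l|$, where $w_l=T\hat\mu_l/K_{0,ll}^{1/2}$.

Since $\xi<2\xi-1$, relations \eqref{eq:center} and \eqref{eq:crossup} give
\[
TM_{s,lm}=-w_lw_m^*+o_p(1),\qquad l\ne m.
\]
For the pair $j,k$ chosen above, $\beta_j$ and $\beta_k$ are smaller than $2\xi-1$. Hence, $\hat\lambda_j$ and $\hat\lambda_k$ are $\Op(1/T)$. We conclude that $e_T=\Op(1/T)$ and $1/|F_{jk}|=\Op(T)$, and \eqref{eq:lower} gives $1/\Err=\Op(1)$.
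\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:median}]
The new centering is $\Op(1)$ in the coordinates of the sources as well, and Lemma \ref{lma:pert} does not depend on the choice of centering. Instead of \eqref{eq:center}, we have
\[
\|\mathbf{K}_s-\mathbf{K}_s^\circ\|=\Op\Big(T+\sum_{t\le T}|\mathbf{z}_t|\Big)\preceq T^\xi.
\]
Hence, $e_T\preceq T^{-\xi}$ and $\hat\lambda_j-\lambda_j^\circ\preceq T^{-\xi}$, where $\lambda_j^\circ=K_{\tau,jj}^\circ/K_{0,jj}^\circ$. The $\lambda_j^\circ$ are independent, and Lemma \ref{lma:orders} gives $\lambda_j^\circ-\lambda_k^\circ\succeq T^{(1+\rho)\xi-2\xi}$ for $j\ne k$. Since $\rho>0$, the same lower bound holds for $g_T$. Lemma \ref{lma:pert}(i) gives $\Err\preceq T^{-\rho\xi}$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:limit} and \ref{thm:sphere}]
In Theorem \ref{thm:sphere}, put $\alpha=2$ and $b_T=p_0T$. Let $m_T=\E[|z_0|^2;\,|z_0|^2\le b_T]$. Then $m_T\to1$ in the first theorem and $m_T\sim p_0\log T$ in the second.

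Consider the Gaussian variables on two sets of time points at distance at least $n$ from each other. Their canonical correlations are at most $(2\sigma^2)^{-1}\max_j\sum_{|t|\ge n}\|\mathbf{R}_j(t)\|$, which tends to zero. By \eqref{eq:cov} with $q=2$, the sources are jointly $\rho^*$-mixing, and in particular strongly mixing.

\emph{Step 1: the variances.} We show that
\[
Z_{j,T}=b_T^{-1}\sum_{t\le T}\big(|z_t^{(j)}|^2-m_T\big)
\]
converges in distribution to $Z_j$, following \citet{davis}. For $x>0$, inequality \eqref{eq:hyper} bounds $\PP[|z_0|^2>xb_T,\,|z_t|^2>xb_T]$ by $(C/T)^{2/(1+r(t))}$. Use $r(t)\le r_*$ for $t\le T^\delta$, with $\delta$ small, and $r(t)\le CT^{-\delta D}$ for larger $t$. This gives
\[
\limsup_{T\to\infty}\ T\sum_{t=1}^{\lfloor T/n\rfloor}\PP\big[|z_0|^2>xb_T,\ |z_t|^2>xb_T\big]\le\frac Cn,
\]
which is condition $D'$ of \citet{llr}. Under this condition and strong mixing, the points $|z_t|^2/b_T$ converge to the same Poisson process as for independent observations, see \citet[Section 5.7]{llr}. Its intensity is the stated L\'evy measure. By \eqref{eq:cov} and Karamata's theorem, the centered sum of the points below $\eps$ has asymptotic variance at most $C\eps^{2-\alpha/2}$. Letting $\eps\to0$ proves the claim.

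\emph{Step 2: the cross terms.} Consider the products $Y_t=z_t^{(j)}(z_{t+s}^{(k)})^*$ with $j<k$ and $s\in\{-\tau,0,\tau\}$. In Theorem \ref{thm:limit}, they are centered square integrable functions of a stationary Gaussian sequence with summable covariances. Their sums, divided by $\sqrt T$, are thus jointly asymptotically Gaussian by the Breuer--Major theorem in the vector form of \citet{arcones}.

In Theorem \ref{thm:sphere}, we claim that the sums, divided by $p_0(T/2)^{1/2}\log T$, converge to independent circular Gaussian variables with unit variance. By \eqref{eq:pole} and independence, $\PP[|Y_0|^2>x]\sim p_0^2x^{-1}\log x$, see \citet{jessen}. Put $x_T=T(\log T)^{3/2}$ and $\tilde Y_t=Y_t\mathbf{1}\{|Y_t|^2\le x_T\}$. With high probability, the truncation changes no term. Moreover,
\[
T|\E\tilde Y_0|=o(\sqrt T\log T),\qquad\sqrt{x_T}=o(\sqrt T\log T),\qquad\E|\tilde Y_0|^2\sim\tfrac12p_0^2(\log T)^2.
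\]
The density in \eqref{eq:pole} is asymptotically rotation invariant. Hence, for every $\eps>0$ and all $y>0$,
\[
\big|\E[z_0^2;\,|z_0|^2\le y]\big|\le\eps\,\E[|z_0|^2;\,|z_0|^2\le y]+\min\{C_\eps,y\}.
\]
Conditioning on one factor of $Y_0$, we get $|\E\tilde Y_0^2|\le\eps\,\E|\tilde Y_0|^2+\mathcal{O}(\log T)$. Thus, $\E\tilde Y_0^2=o((\log T)^2)$.

Two different products $Y$ and $Y'$, at fixed times, share at most one factor. If they share none, then $\E|YY'|<\infty$ by independence and \eqref{eq:hyper}, since $1+r_*<2$. If they share the factor $z$, then $|YY'|=|z|^2V$, where $V$ is integrable and independent of $z$. In that case,
\[
\E|\tilde Y\tilde Y'|\le\E\min\{x_T,|z|^2V\}\le C\,\E\big[V(1+\log_+(x_T/V))\big]=\mathcal{O}(\log T).
\]
All covariances between the real and imaginary parts of different truncated products are therefore $o((\log T)^2)$. By \eqref{eq:cov}, those at lag $t$ are also bounded by $C(1+|t|)^{-D}(\log T)^2$. Dominated convergence gives the claimed limiting covariance matrix.

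By \citet[Theorem 2.1]{peligrad}, a centered and uniformly $\rho^*$-mixing triangular array is asymptotically Gaussian if it satisfies Lindeberg's condition and the sum of the variances is at most a constant times the variance of the sum. The estimates above verify these conditions for every nonzero real linear combination of the real and imaginary parts. This proves the claim.

\emph{Step 3: independence.} Join the normalized sums of Steps 1 and 2 into one tight sequence of vectors. For fixed $n$, divide the sample into $n$ equal blocks, separated by gaps that grow so slowly that their contribution is $o_p(1)$. The block sums have the same law. They are tight by Steps 1 and 2, and asymptotically independent by strong mixing. Hence, every subsequential limit is an $n$th convolution power for every $n$, and is infinitely divisible. The coordinates from Step 1 have no Gaussian part, and those from Step 2 have no L\'evy measure. By the L\'evy--Khintchine formula, the two sets of coordinates are independent. This identifies the joint limit.

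\emph{Step 4: conclusion.} Lemma \ref{lma:sums}(ii) gives $\omega_j\preceq1$ and $K_{\tau,jj}^\circ-T\gamma\preceq T^{\max\{\beta,1/2\}}$. Since $b_T=T^{2\xi+o(1)}$ and $2\xi>\max\{\beta,1/2\}$, there is $\delta>0$ such that
\[
K_{\tau,jj}=T\gamma+\Op(b_TT^{-\delta}),\qquad K_{0,jj}=Tm_T+b_T(Z_{j,T}+o_p(1)).
\]
As $b_T=o(Tm_T)$, it follows that
\[
\hat\lambda_j-\hat\lambda_k=\frac{\gamma b_T}{Tm_T^2}\big(Z_{k,T}-Z_{j,T}+o_p(1)\big).
\]
Step 2 gives $e_T=\Op(T^{-1/2})$. The differences $Z_k-Z_j$ are almost surely nonzero, so $\Err\to0$ in probability by Lemma \ref{lma:pert}(i). By Lemma \ref{lma:pert}(ii),
\[
\frac{b_T}{\sqrt T\,m_T^2}\,\hat G_{jk}=\frac{\sqrt T\,F_{jk}+o_p(1)}{\gamma(Z_{k,T}-Z_{j,T})+o_p(1)}.
\]
In Theorem \ref{thm:limit}, we have $\gamma=\lambda$ and $\sqrt TF_{jk}\to N_{jk}$ in distribution. The limit is almost surely nonzero by Lemma \ref{lma:cross}. In Theorem \ref{thm:sphere}, we have $\hat\lambda_j\to0$, so only the products with $s=\pm\tau$ contribute to $F_{jk}$. The limit of $\sqrt TF_{jk}$ is then $(2\sqrt2)^{-1}$ times a sum of two independent circular Gaussian variables with unit variance, that is, $N_{jk}/2$. Finally, $b_T/(\sqrt Tm_T^2)\sim\sqrt T/(p_0(\log T)^2)$, which completes the proof.
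\end{proof}

\end{document}
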